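# Which minimizer does the gradient-projection algorithm select? PSPACE-completeness for nonnegative least squares and a dichotomy for regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational complexity of the limit of the gradient-projection algorithm for least squares problems over polyhedra, with rational data written in binary. Finding one coordinate of the limit up to a constant absolute error is PSPACE-complete. Hardness already holds when the algorithm starts at the origin and the problem is a consistent system $Ax=b$, $x\ge0$ whose solutions form a half-line. The same instances are hard for proximal point, extragradient, cyclic projection and Douglas–Rachford iterations with step parameters in $(0,2)$ and divergent sum. Hence, unless P = PSPACE, the limit is not in general the unique solution of a hierarchical variational inequality whose operator can be evaluated exactly in polynomial time. For normalized data and any fixed Tikhonov parameters $\alpha_n\to0$ in $[0,1]$, the limit is computable in polynomial time if $\sum\alpha_n=\infty$ and is PSPACE-hard otherwise. Finally, the unregularized limit can be found up to $\varepsilon$ times the initial distance to the solution set in time polynomial in the input size and $1/\varepsilon$.

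## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $f$ be a convex function with $L$-Lipschitz gradient. Suppose that the problem

$$\min_{x\in C}f(x) \tag{1.1}$$

has a nonempty solution set $\Xi$. The gradient-projection algorithm (GPA) with Tikhonov parameters $\alpha_n\ge0$ is

$$x_{n+1}=P_C\bigl(x_n-\lambda(\nabla f(x_n)+\alpha_nx_n)\bigr). \tag{1.2}$$

For $\alpha_n=0$ and $0<\lambda<2/L$, the iterates converge weakly to a point of $\Xi$ [2], but the convergence theorem does not say which one. One purpose of regularization is to remove this indeterminacy. Xu [2] gave regularized versions of the GPA that reach the minimum-norm solution. Viscosity methods [3] aim more generally at the hierarchical variational inequality

$$\text{find }\tilde x\in\Xi\text{ such that }\langle\tilde x-S\tilde x,\tilde x-x\rangle\le0\quad\forall x\in\Xi, \tag{1.3}$$

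where $S$ is nonexpansive. Ceng, Al-Homidan and Ansari [1] combined the two devices. Under hypotheses that include boundedness and an error bound, their three-step scheme converges to a specified solution of such a problem. Its Tikhonov parameters are summable, and the selection is made by two further parameter sequences.

This suggests two questions. Does the plain GPA already solve a problem of the form (1.3), for an $S$ that can be read off from the data? And how much regularization is needed before the limit of (1.2) becomes predictable?

For unconstrained least squares, the limit is the solution nearest to $x_0$. For general convex functions, Lemaire [4] described the limit of steepest descent by an asymptotic variational principle posed over whole trajectories. Dauber *et al.* [5] showed that no fixed strongly convex regularizer explains the choice made by gradient descent. Neither result decides whether the limit has a usable description that depends on the instance.

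Complexity theory has settled similar questions for other algorithms. It is PSPACE-complete to find the solution returned by the simplex method with Dantzig's rule [6], and online gradient descent with the hinge loss can simulate polynomial-space computations [7]. Those update rules are discontinuous. A GPA step is nonexpansive, so it never enlarges the difference between two states. We know of no earlier hardness result for its limit on convex problems.

In this paper, we answer both questions for $f(x)=\frac12\|Ax-b\|^2$ with $\|A\|\le1$, a polyhedron $C$, and rational data.

- Finding the limit of the GPA up to a constant absolute error is PSPACE-complete, even for $C=\mathbb R^m_+$ and $x_0=0$ (Theorems 3.1 and 3.3).
- Unless P = PSPACE, no operator $S$ that can be evaluated exactly in polynomial time singles out this limit through (1.3) for all instances (Corollary 3.1).
- Fix $\lambda\in(0,\frac12]$ and a null sequence $\{\alpha_n\}\subset[0,1]$. Unless P = PSPACE, the limit of (1.2) is computable in polynomial time if and only if $\sum\alpha_n=\infty$ (Theorem 3.2).

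The hard instances use numbers of exponentially different magnitudes. Theorem 3.3(ii) shows that hardness disappears when $\operatorname{dist}(x_0,\Xi)$ is polynomially bounded.

## 2 Preliminaries and formulations

From now on, $C\subseteq\mathbb R^m$ is a nonempty polyhedron given by linear inequalities, $f(x)=\frac12\|Ax-b\|^2$, and $f^*=\min_Cf$. All data, including $x_0\in C$, are rational and written in binary. Norms are Euclidean, $s_+=\max\{s,0\}$, and $x^{(1)}$ is the first coordinate of $x$. The normal cone of $C$ is $N_C$.

**Lemma 2.1**

(a) [8] *Convex quadratic programs with rational data can be solved exactly in polynomial time.*

(b) *For any $w\in\Xi$ we have $\Xi=\{x\in C:Ax=Aw\}$. An integer $\nu\ge1$ satisfying*

$$\operatorname{dist}(x,\Xi)^2\le2\nu^2(f(x)-f^*)\quad\forall x\in C$$

*can be computed in polynomial time.*

*Proof of (b)* For $x\in C$,

$$f(x)-f^*=\langle\nabla f(w),x-w\rangle+\tfrac12\|A(x-w)\|^2\ge\tfrac12\|A(x-w)\|^2.$$

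This gives the description of $\Xi$. Hoffman's bound gives $\operatorname{dist}(x,\Xi)\le\nu\|A(x-w)\|$, and the standard estimates on subdeterminants provide such a $\nu$ in polynomial time [9, Chapter 10]. □

**Lemma 2.2** [10, Chapter III] *Let $R\ge\operatorname{dist}(x_0,\Xi)$. The gradient flow*

$$\dot x\in-\nabla f(x)-N_C(x),\qquad x(0)=x_0,$$

*has a unique Lipschitz solution $x:[0,\infty)\to C$. For almost every $t$,*

$$\langle\dot x(t),x(t)-w\rangle\le f(w)-f(x(t))\quad\forall w\in C. \tag{2.1}$$

*The distance from $x(t)$ to each point of $\Xi$ is nonincreasing, and $f(x(t))-f^*\le R^2/(2t)$.*

By Lemmas 2.1 and 2.2, the flow converges to some $\bar x\in\Xi$, and

$$\|x(t)-\bar x\|\le2\operatorname{dist}(x(t),\Xi)\le2\nu R/\sqrt t. \tag{2.2}$$

**Lemma 2.3** *Let $F$ be a quadratic function whose Hessian lies between $\alpha I$ and $\lambda^{-1}I$, where $\alpha\ge0$. Put $x^+=P_C(x-\lambda\nabla F(x))$. Then, for all $w\in C$,*

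$$\langle x^+-x,x^+-w\rangle\le\lambda(F(w)-F(x^+))-\tfrac{\lambda\alpha}2\|x-w\|^2+\tfrac12\|x^+-x\|^2, \tag{2.3}$$

$$\|x^+-w\|^2\le(1-\lambda\alpha)\|x-w\|^2+2\lambda(F(w)-F(x^+)). \tag{2.4}$$

*Proof* By the projection inequality, the left side of (2.3) is at most $\lambda\langle\nabla F(x),w-x^+\rangle$. Expanding $F(w)$ and $F(x^+)$ about $x$ gives (2.3). Polarization gives (2.4). □

The next lemma is a form of the a posteriori estimate of Nochetto, Savaré and Verdi [11].

**Lemma 2.4** *Let $\{x_n\}\subset C$, $h_n>0$ and $t_n=\sum_{j<n}h_j$, and let $x(\cdot)$ be the flow from $x_0$. Suppose that*

$$\langle x_{n+1}-x_n,x_{n+1}-w\rangle\le h_n(f(w)-f(x_{n+1}))+\epsilon_n$$

*for all $n$ and all points $w$ of the flow trajectory. Then*

$$\|x_n-x(t_n)\|^2\le\sum_{j<n}\bigl[h_j(f(x_j)-f(x_{j+1}))+2\epsilon_j\bigr].$$

*Proof* For $t=t_j+sh_j$ with $0\le s\le1$, put $X(t)=(1-s)x_j+sx_{j+1}$. Since $\langle\dot X,X-x_{j+1}\rangle\le0$, the hypothesis gives

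$$\langle\dot X,X-x\rangle\le f(x)-f(x_{j+1})+\epsilon_j/h_j.$$

Add (2.1) with $w=X(t)$ and use convexity:

$$\frac{d}{dt}\tfrac12\|X-x\|^2\le(1-s)(f(x_j)-f(x_{j+1}))+\epsilon_j/h_j.$$

Integration finishes the proof. □

Let $\mathcal N$ be the normal cone of $[0,\infty)$, so that $\mathcal N(0)=(-\infty,0]$ and $\mathcal N(s)=\{0\}$ for $s>0$. For continuous $u$, the inclusion $\dot y\in u-\mathcal N(y)$ with $y(0)=0$ is solved by $y(t)=U(t)-\min_{s\le t}U(s)$, where $U(t)=\int_0^tu$. Statements about derivatives are understood almost everywhere.

**Lemma 2.5** *Let $y\ge0$ and $\phi$ be locally Lipschitz functions of $t$.*

(a) *If $\dot y\in u-\mathcal N(y)$, then $\dot y\ge u$. Equality holds unless $y=0$ and $u<0$, in which case $\dot y=0$.*

(b) *If $\phi(t_0)\le0$, $a\ge0$, and $\dot\phi\le a$ wherever $\phi>0$, then $\phi(t)\le a(t-t_0)$ for $t\ge t_0$.*

*Proof* The derivative of a Lipschitz function vanishes almost everywhere on its zero set. This proves (a). For (b), integrate the derivative of $\phi_+$. □

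Our reductions start from formulas

$$\Phi=\exists\xi_d\,\forall\xi_{d-1}\cdots\exists\xi_2\,\forall\xi_1\ \varphi(\xi_1,\dots,\xi_d), \tag{2.5}$$

where $d\ge2$ is even and $\varphi$ is a Boolean circuit of NOR gates. Deciding the truth of $\Phi$ is PSPACE-complete [12].

The *limit problem* for an iterative method is to decide whether its limit $x_\infty$ satisfies $x_\infty^{(1)}\ge\frac34$ or $x_\infty^{(1)}\le\frac14$, given that one of the two holds. Any approximation of $x_\infty^{(1)}$ with error below $\frac14$ solves it.

We consider five methods. In them, $\lambda,\lambda_n\in(0,2)$, $\gamma_n\in(0,1]$ and $\sum\gamma_n\lambda_n=\infty$, with $\gamma_n=1$ outside (A1).

- **(A1) Relaxed GPA:** $x_{n+1}=(1-\gamma_n)x_n+\gamma_nP_C(x_n-\lambda_n\nabla f(x_n))$.
- **(A2) Proximal point:** $x_{n+1}=P_C(x_n-\lambda_n\nabla f(x_{n+1}))$.
- **(A3) Extragradient:** $x_{n+1}=P_C\bigl(x_n-\lambda_n\nabla f(P_C(x_n-\lambda_n\nabla f(x_n)))\bigr)$.
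- **(A4) Cyclic projections:** split the rows of $(A,b)$ into blocks $(A_j,b_j)$. Starting from $x=x_n$, for each $j$ in turn, project $(x,0)$ onto $\{(x,z):A_jx-z=b_j\}$ and then onto $\{z=0\}$. Finally apply $P_C$ to obtain $x_{n+1}$.
- **(A5) Douglas–Rachford:** $z_0=x_0$, $w_n=(I+\lambda\nabla f)^{-1}z_n$, $x_{n+1}=P_C(2w_n-z_n)$, $z_{n+1}=z_n+x_{n+1}-w_n$.

For $C=\mathbb R^m_+$ and a single block, (A4) is the method of alternating projections between an affine subspace and a polyhedral cone. With one row per block, it projects cyclically onto hyperplanes and half-spaces.

## 3 Main results

**Theorem 3.1** *From a formula $\Phi$ as in (2.5), one can compute in polynomial time rational $A,b,x^\dagger,v$ with $\|A\|=1$ such that the following hold for $C=\mathbb R^m_+$.*

(i) *$\Xi=\{x\ge0:Ax=b\}=\{x^\dagger+sv:s\ge0\}$. The first coordinate of $x^\dagger+sv$ is $s$, and $x^\dagger$ is the minimum-norm solution.*

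(ii) *Every sequence generated from $x_0=0$ by one of (A1)–(A5) satisfies, for all large $n$,*

$$x_n^{(1)}\ge\tfrac34\ \text{ if }\Phi\text{ is true},\qquad x_n^{(1)}\le\tfrac14\ \text{ if }\Phi\text{ is false}.$$

*Proof* We first evaluate $\Phi$ by a system in which each variable is driven only by earlier ones. We then give the variables widely separated scales, which turns this system, up to a small error, into a convex gradient flow.

**STEP 1. A triangular system that evaluates $\Phi$.**

A *cascade* is a list of nonnegative functions $Y_1,\dots,Y_N$ of $t\ge0$, all zero at $t=0$. Each $Y_i$ has an *input* $u_i(Y)$, a rational affine function of $Y_1,\dots,Y_{i-1}$, and is of one of two kinds:

$$\text{a gate: }Y_i=(u_i(Y))_+,\qquad\text{an accumulator: }\dot Y_i\in u_i(Y)-\mathcal N(Y_i).$$

Put $T_0=6^d$ and $T=T_0+6$. Our cascade begins with the accumulator $Y_1=t$, whose input is $1$, and the gates

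$$Y_2=(Y_1-T_0-3)_+,\qquad Y_3=(Y_1-T-1)_+.$$

We continue it, with polynomially many members, so that

$$Y_N\equiv0\ \text{ if }\Phi\text{ is false},\qquad Y_N\ge1\text{ on }[T_0,\infty)\ \text{ if }\Phi\text{ is true}. \tag{3.1}$$

Define

$$\psi(\tau)=6\bigl[(\tau-1)_+-(\tau-2)_+-(\tau-3)_++2(\tau-4)_+-(\tau-5)_+\bigr],$$

$$\pi_j(\tau)=(2\tau-2j)_+-2(2\tau-2j-1)_++(2\tau-2j-2)_+.$$

The function $\psi$ interpolates linearly the values $0,0,6,6,0,6,6$ at $\tau=0,\dots,6$. The pulse $\pi_j$ is supported on $[j,j+1]$ and has height $1$ and integral $\frac12$. Introduce clocks $\tau_1,\dots,\tau_d$ and signals $\xi_1,\dots,\xi_d$ by

$$\tau_d=6^{1-d}t,\qquad\tau_{k-1}=\psi(\tau_k),\qquad\xi_k=(\tau_k-3)_+-(\tau_k-4)_+.$$

For $k=d,\dots,1$, append the gates $(2\tau_k-j)_+$, $0\le j\le12$. Then $\psi(\tau_k)$, $\xi_k$ and $\pi_0(\tau_k),\pi_2(\tau_k),\pi_5(\tau_k)$ are linear combinations of these gates.

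Next append $(t-1)_+$, which makes $\min\{t,1\}=t-(t-1)_+$ available. For each NOR gate of $\varphi$, with incoming signals $a,a'$, append $(\min\{t,1\}-a-a')_+$. The output gate $r_0$ equals $\varphi(\xi_1,\dots,\xi_d)$ whenever $t\ge1$ and all $\xi_k$ are Boolean.

Finally, for $k=1,\dots,d$, append a gate $s_k$ and an accumulator $r_k$:

$$s_k=\bigl(\pi_2(\tau_k)+\pi_5(\tau_k)-r_{k-1}\bigr)_+,\qquad\dot r_k\in2s_k-4T\pi_0(\tau_k)-\mathcal N(r_k).$$

The last member is $Y_N=r_d$. Since $s_k\le1$, we have $r_k(t)\le2t$. Also, $r_k$ is constant while $\tau_k\ge6$.

Define truth values by $V_0=\varphi$ and

$$V_k(\xi_{k+1},\dots,\xi_d)=\exists\xi_k\,\neg V_{k-1}(\xi_k,\dots,\xi_d).$$

Since $d$ is even, $V_d=\Phi$. Say that the number $0$ *represents* false and that every number $\ge1$ represents true. A *run of level $k$* is a subinterval of $[0,T_0]$ of length $6^k$ on which $\tau_k$ increases linearly from $0$ to $6$ while $\xi_{k+1},\dots,\xi_d$ are constant and Boolean.

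We claim that $r_k$ represents $V_k$ at the end of each run of level $k$. Divide the run into six phases of length $6^{k-1}\ge1$. In the first phase, the input of $r_k$ is nonpositive and has integral at most $-2T$, so $r_k$ ends this phase at $0$. Afterwards its input vanishes except in the third and sixth phases, where $\xi_k=0$ and $\xi_k=1$, respectively.

Throughout each of these two phases, $r_{k-1}$ represents $V_{k-1}(\xi_k,\dots,\xi_d)$. For $k=1$, this is the property of $r_0$. For $k\ge2$, it follows by induction, because the preceding phase is a run of level $k-1$ and $\tau_{k-1}$ then stays at $6$. Thus each of the two phases adds $0$ to $r_k$ if $V_{k-1}$ is true, and adds $6^{k-1}$ if it is false. This proves the claim.

The interval $[0,T_0]$ is a run of level $d$. The function $r_d$ is zero in the first phase, nondecreasing afterwards, and constant from $T_0$ on. This gives (3.1).

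**STEP 2. The least squares problem.**

The *size* of an affine function will mean the sum of the absolute values of its coefficients, including the constant term. Let the integer $\Lambda\ge1$ bound the sizes of all $u_i$, and put

$$G=\Lambda T,\qquad K=G^N,\qquad\eta=(8KT)^{-2}.$$

If $Y_1,\dots,Y_{i-1}$ are $G^{i-1}$-Lipschitz on $[0,T]$, then $u_i(Y)$ is $G^i$-Lipschitz and bounded in absolute value by $G^i$ there. Hence $Y_i$ is $G^i$-Lipschitz. By induction, every $Y_i$ is $K$-Lipschitz and at most $KT$ on $[0,T]$.

To make the final system consistent, put

$$y^*=(\eta^{-1},\ \eta^{-1}-T_0-3,\ \eta^{-1}-T-1,\ 0,\dots,0)\in\mathbb R^N_+.$$

Let $\hat u_i=u_i$ for $i\le3$, and let $\hat u_i(y)=u_i(y)-u_i(y^*)y_3/y_3^*$ for $i\ge4$. Set

$$(\kappa_i,\ell_i)=\begin{cases}(\eta^{-1},\ \hat u_i)&\text{for a gate},\\(\eta,\ \eta^{-1}\hat u_i)&\text{for an accumulator},\end{cases}\qquad\rho_i=y_i-\ell_i(y).$$

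The triangular system $\rho_1=\dots=\rho_N=0$ has the unique solution $y^*$.

Let the integer $\Lambda_1\ge1$ bound the sizes of all $\ell_i$, and put $B=(2\Lambda_1)^N$ and $M=8B$. Introduce two more variables $p,q$, and set

$$\ell=y_N-By_2,\qquad\rho_{N+1}=p-Mq-\ell,\qquad\kappa_{N+1}=1.$$

Choose an integer $W\ge1$ such that, for all $i\le N$,

$$W^{-2}\sum_{j=1}^{N+1}\kappa_j\,|\rho_j|\,\Bigl|\frac{\partial\rho_j}{\partial y_i}\Bigr|\le\eta\quad\text{whenever }(y,p,q)\in[0,9B^2]^{N+2}. \tag{3.2}$$

The sizes of the $\rho_j$ give an explicit choice of $W$. Define

$$x=(p,\,q,\,W^Ny_1,\,W^{N-1}y_2,\dots,Wy_N),\qquad f(x)=\frac12\sum_{j=1}^{N+1}\kappa_jW^{2(N+1-j)}\rho_j^2.$$

Each $\kappa_j$ is a rational square, so $f(x)=\frac12\|Ax-b\|^2$ with rational $A,b$. All numbers above have polynomial bit length and are computable in polynomial time. We normalize $\|A\|$ in Step 7.

On the orthant, $f$ vanishes exactly when

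$$y=y^*,\qquad p\ge0,\qquad q=(p+By_2^*)/M.$$

This is a half-line parametrized by $p=x^{(1)}$, along which the norm increases. Thus (i) holds.

In the variables $(y,p,q)$, the gradient flow from the origin reads

$$\dot y_i\in\kappa_i(\ell_i(y)-y_i)+e_i-\mathcal N(y_i),\qquad e_i=-\sum_{j>i}\kappa_jW^{-2(j-i)}\rho_j\frac{\partial\rho_j}{\partial y_i}, \tag{3.3}$$

$$\dot p\in-\rho_{N+1}-\mathcal N(p),\qquad\dot q\in M\rho_{N+1}-\mathcal N(q). \tag{3.4}$$

The comparisons in Steps 3–5 are applications of Lemma 2.5.

**STEP 3. $|e_i|\le\eta$ and $y_i\le B$ for all $t\ge0$.**

Consider an initial time interval on which the flow stays in the cube of (3.2). There $|e_i|\le\eta\le\kappa_i$, so $y_i$ cannot increase while it exceeds $(\ell_i)_++1$. Induction gives $y_i\le(2\Lambda_1)^i\le B$. Consequently $-B^2\le\ell\le B$.

Put $c=p+q/M$. By (3.4), $c$ is nondecreasing, and it can increase only in two situations:

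- $p=0$ and $\rho_{N+1}>0$. Then $Mq<-\ell\le B^2$, so $c<\frac1{64}$.
- $q=0$ and $\rho_{N+1}<0$. Then $c=p<\ell$.

Therefore

$$c(t)\le\max\Bigl\{\tfrac1{64},\ \sup_{s\le t}\ell(s)\Bigr\}\le B. \tag{3.5}$$

It follows that $p\le B$ and $q\le8B^2$. No variable can reach $9B^2$, so by continuity these estimates hold for all time.

**STEP 4. $|y_i-Y_i|\le\frac1{32}$ on $[0,T]$.**

Since $\dot y_1\le1+\eta$, we have $y_1\le t+\frac12$ on $[0,T]$. Hence $u_2(y)\le-\frac12$ on $[0,T_0+2]$ and $u_3(y)\le-\frac12$ on $[0,T]$. As $-\frac1{2\eta}+\eta<0$, (3.3) gives

$$y_2=0\text{ on }[0,T_0+2],\qquad y_3=0\text{ on }[0,T]. \tag{3.6}$$

In particular, $\hat u_i(y)=u_i(y)$ on $[0,T]$.

Let $E_0=0$ and $E_i=\max_{j\le i}\sup_{[0,T]}|y_j-Y_j|$. Then $|u_i(y)-u_i(Y)|\le\Lambda E_{i-1}$ on $[0,T]$.

Suppose that $Y_i$ is a gate, and put $D=\Lambda E_{i-1}+\eta(K+1)$. Where $y_i>Y_i+D$, we have $y_i>0$ and $u_i(y)-y_i\le-\eta(K+1)$, so $\dot y_i\le-K\le\dot Y_i$. Where $y_i<Y_i-D$, we have $Y_i=u_i(Y)>0$ and $u_i(y)-y_i\ge\eta(K+1)$, so $\dot y_i\ge K\ge\dot Y_i$. Thus $|y_i-Y_i|\le D$.

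Suppose that $Y_i$ is an accumulator. Then $\dot y_i\in u_i(y)-\eta y_i+e_i-\mathcal N(y_i)$. Where $y_i>Y_i$, we have $y_i>0$ and

$$\dot y_i-\dot Y_i\le\Lambda E_{i-1}+\eta.$$

Where $y_i<Y_i$, we have $0<Y_i\le KT$ and

$$\dot Y_i-\dot y_i\le\Lambda E_{i-1}+\eta(KT+1).$$

Thus $|y_i-Y_i|\le T(\Lambda E_{i-1}+\eta(KT+1))$.

In both cases $E_i\le GE_{i-1}+2\eta KT^2$. Since $G\ge2$, we conclude that $E_N\le2\eta K^2T^2=\frac1{32}$.

**STEP 5. The limit $\bar x$ of the flow satisfies**

$$\bar x^{(1)}\ge\tfrac45\ \text{ if }\Phi\text{ is true},\qquad\bar x^{(1)}\le\tfrac1{32}\ \text{ if }\Phi\text{ is false}. \tag{3.7}$$

By Step 4, $y_1(T)>T-1$ and $y_2(T)>1$. Where $y_1<T-1$, we have $\dot y_1\ge1-\eta T>0$. So for all $t\ge T$ we have $y_1\ge T-1$ and $u_2(y)\ge2$. For such $t$, $\dot y_2\ge\eta^{-1}-\eta>0$ wherever $y_2<1$. Hence $y_2\ge1$ and $\ell\le0$ on $[T,\infty)$.

If $\Phi$ is false, then $\ell\le y_N\le\frac1{32}$ on $[0,T]$ by (3.1) and Step 4. Now (3.5) gives $p\le c\le\frac1{32}$ for all time.

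If $\Phi$ is true, then (3.1), (3.6) and Step 4 give $\ell\ge\frac{31}{32}$ on $[T_0,T_0+2]$. On this interval $\dot p\ge\frac{31}{32}-p$, so

$$c(T_0+2)\ge p(T_0+2)\ge\tfrac{31}{32}(1-e^{-2})>0.83.$$

Since $c$ is nondecreasing, $c>0.83$ in the limit as well. In the limit we also have $\rho_{N+1}=0$, so $Mq\le p+B^2$ and $c\le\frac{65}{64}p+\frac1{64}$. This forces $p>\frac45$ and proves (3.7).

**STEP 6. Sequences with small steps pass near $\bar x$.**

Compute integers $L,R\ge1$ with $L\ge\sum_{i,j}A_{ij}^2$ and $R\ge\|x^\dagger\|$, and take $\nu$ from Lemma 2.1. Put

$$t^*=(400\nu R)^2,\qquad h=\bigl(82\cdot200^2L^2R^2t^*\bigr)^{-1}.$$

Let $\mathcal B$ be the closed ball with center $x^\dagger$ and radius $R$. The flow stays in $\mathcal B$. Since $\nabla f(x^\dagger)=0$, we have $\|\nabla f\|\le LR$ on $\mathcal B$.

Consider any sequence in $C\cap\mathcal B$ with $x_0=0$ and

$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nP_C(x_n-\lambda_ng_n),\qquad\|g_n-\nabla f(x_n)\|\le2hL^2R, \tag{3.8}$$

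where $0<\gamma_n\le1$, $0<\lambda_n\le h$ and $\sum\gamma_n\lambda_n=\infty$. We claim that some $x_n$ lies within $\frac1{100}$ of $\bar x$.

Write $h_n=\gamma_n\lambda_n$ and $\tilde x_n=P_C(x_n-\lambda_ng_n)$. Then

$$\|g_n\|\le3LR,\qquad\|\tilde x_n-x_n\|\le3hLR,\qquad\|g_n-\nabla f(x_{n+1})\|\le5hL^2R.$$

For $w\in C\cap\mathcal B$, the projection inequality and convexity give

$$\begin{aligned}\langle x_{n+1}-x_n,x_{n+1}-w\rangle&\le\gamma_n\langle\tilde x_n-x_n,\tilde x_n-w\rangle\\&\le h_n\langle g_n,w-x_{n+1}\rangle+h_n\langle g_n,x_{n+1}-\tilde x_n\rangle\\&\le h_n\bigl(f(w)-f(x_{n+1})+10hL^2R^2+9hL^2R^2\bigr).\end{aligned}$$

Also $f(x_n)-f(x_{n+1})\le3hL^2R^2$. Lemma 2.4 yields

$$\|x_n-x(t_n)\|^2\le41hL^2R^2t_n.$$

Take the first $n$ with $t_n\ge t^*$. Then $t_n\le2t^*$, so $\|x_n-x(t_n)\|\le\frac1{200}$. By (2.2), $\|x(t_n)-\bar x\|\le\frac1{200}$. This proves the claim.

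**STEP 7. Normalization and the five methods.**

Put $\mu=h/4$. The instance we output consists of the equations $\mu Ax=\mu b$, together with one new nonnegative variable $x'$ and the equation $x'=0$. Its matrix has norm $1$, and (i) is preserved.

In each of (A1)–(A5), the variable $x'$ stays at zero. The other variables follow the same method for the function $f$ of Step 2, with step parameters multiplied by $\mu^2$. These effective parameters, denoted by $\lambda$ below, are at most $2\mu^2\le h/5$.

In (A1)–(A4), the distance to each point of $\Xi$ is nonincreasing. For (A3), this is Korpelevich's inequality [13], valid since $\lambda L<1$. The other three methods are built from nonexpansive maps that fix $\Xi$. In particular, all iterates lie in $\mathcal B$.

Methods (A1)–(A3) have the form (3.8), because each evaluates $\nabla f$ at a point within $hLR$ of $x_n$.

For (A4), put $f_j(x)=\frac12\|A_jx-b_j\|^2$. A sweep produces points $w_0=x_n$ and $w_j=w_{j-1}-\mu^2\nabla f_j(w_j)$, all in $\mathcal B$. Since $\nabla f_j(x^\dagger)=0$ and $\sum_j\|A_j\|^2\le L$, we have $\|w_j-x_n\|\le\mu^2LR$. Hence (3.8) holds with $\lambda_n=\mu^2$ and $g_n=\sum_j\nabla f_j(w_j)$.

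By Step 6, the iterates of (A1)–(A4) come within $\frac1{100}$ of $\bar x\in\Xi$, and they stay there.

In (A5), the maps taking $z_n$ to $w_n$, $x_{n+1}$ and $z_{n+1}$ are nonexpansive and fix $\Xi$, because $\nabla f=0$ on $\Xi$. So all these points lie in $\mathcal B$. We have

$$w_n=z_n-\lambda\nabla f(w_n),\qquad z_{n+1}=x_{n+1}+\lambda\nabla f(w_n).$$

Therefore $x_1=P_C(x_0-2\lambda\nabla f(w_0))$ and, for $n\ge1$,

$$x_{n+1}=P_C(x_n-\lambda g_n),\qquad g_n=2\nabla f(w_n)-\nabla f(w_{n-1}).$$

These identities give $\|w_n-x_n\|\le2\lambda LR$ and $\|x_{n+1}-x_n\|\le3\lambda LR$, and hence $\|g_n-\nabla f(x_n)\|\le9\lambda L^2R$. Thus (3.8) holds, with first step $\lambda_0=2\lambda$ and $g_0=\nabla f(w_0)$. By Step 6, some $z_n$ is within $\frac1{100}+\lambda LR\le\frac1{50}$ of $\bar x$, and so is every later $x_j$.

Assertion (ii) now follows from (3.7). □

**Corollary 3.1** *Let $C=\mathbb R^m_+$, $x_0=0$, $\lambda=1$ and $\alpha_n=0$. Suppose that each rational pair $(A,b)$ with $\|A\|=1$ can be assigned a nonexpansive map $S:C\to\mathbb R^m$ such that*

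- *the limit of (1.2) is the only solution of (1.3);*
- *for rational $x$, the value $Sx$ is rational and computable in polynomial time from $(A,b,x)$.*

*Then* P = PSPACE.

*Proof* Take the instance of Theorem 3.1, with limit $x^\dagger+s^*v$. The function

$$\chi(s)=\langle(I-S)(x^\dagger+sv),v\rangle$$

is nondecreasing. The point $x^\dagger+sv$ solves (1.3) exactly when $\chi(s)=0$, or $s=0$ and $\chi(0)\ge0$. If $\Phi$ is true, then $s^*\ge\frac34$ and $\chi(\frac12)\le0$. If $\Phi$ is false, then $s^*\le\frac14$, and uniqueness gives $\chi(\frac12)>0$. One evaluation of $S$ therefore decides $\Phi$. □

**Remark 3.1** The proof uses only the monotonicity of $I-S$. It therefore also covers the minimization over $\Xi$ of a convex regularizer whose gradient can be evaluated exactly in polynomial time, even if the regularizer depends on the whole instance.

**Theorem 3.2** *Fix $\lambda\in(0,\frac12]$ and $\{\alpha_n\}\subset[0,1]$ with $\alpha_n\to0$. For every instance $(A,b,C,x_0)$ with $\|A\|\le1$, the sequence (1.2) converges to a point of $\Xi$. Moreover:*

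(i) *If $\sum\alpha_n=\infty$, the limit is the minimum-norm solution and can be computed exactly in polynomial time.*

(ii) *If $\sum\alpha_n<\infty$, the limit problem is PSPACE-hard, even for $C=\mathbb R^m_+$ and $b=0$, with $x_0$ part of the input.*

*Proof* Apply (2.4) to $F=f+\frac{\alpha_n}2\|\cdot\|^2$. For $w\in\Xi$,

$$\|x_{n+1}-w\|^2\le(1-\lambda\alpha_n)\|x_n-w\|^2-2\lambda(f(x_{n+1})-f^*)+\lambda\alpha_n(\|w\|^2-\|x_{n+1}\|^2). \tag{3.9}$$

(i) Take $w=P_\Xi0$ and put $\delta=\operatorname{dist}(x_{n+1},\Xi)$. Since $\|x_{n+1}\|\ge\|w\|-\delta$, we have $\|w\|^2-\|x_{n+1}\|^2\le2\|w\|\delta$. By Lemma 2.1(b), the last two terms of (3.9) add up to at most

$$-\lambda\delta^2/\nu^2+2\lambda\alpha_n\|w\|\delta\le\lambda\nu^2\|w\|^2\alpha_n^2.$$

Thus $a_n=\|x_n-w\|^2$ satisfies $a_{n+1}\le(1-\lambda\alpha_n)a_n+o(\alpha_n)$. Since $\sum\alpha_n=\infty$, this forces $a_n\to0$. By Lemma 2.1, $w$ is obtained by solving two convex quadratic programs.

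(ii) By (3.9), $\|x_n-w\|$ converges for every $w\in\Xi$, and $f(x_n)\to f^*$. So the sequence has a cluster point in $\Xi$ and converges to it.

For hardness, take $A,b,\bar x$ from Steps 2–5 above and $L,R,h,\mu$ from Steps 6–7. Put

$$\omega=200R^2/h,\qquad\tilde A=\mu\,[\,A,\ -b/\omega\,].$$

Since $\|b\|=\|Ax^\dagger\|\le\sqrt L\,R$, we have $\|\tilde A\|^2\le2\mu^2L\le1$. We minimize $\frac12\|\tilde Az\|^2$ over the nonnegative orthant. The solution set contains $s(x,\omega)$ for all $s\ge0$ and all $x\ge0$ with $Ax=b$.

Let $z_n=(x_n,\omega_n)$ be the unregularized GPA sequence for this problem, with $z_0=(0,\omega)$ and steps $\lambda/(1-\lambda\alpha_n)\in[\lambda,1]$. Its distance to each solution is nonincreasing. In particular,

$$\|x_n-x^\dagger\|^2+|\omega_n-\omega|^2\le R^2.$$

The component $x_n$ takes projected steps of size at most $\mu^2$ with $g_n=A^{\mathsf T}(Ax_n-b\,\omega_n/\omega)$. Since

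$$\|g_n-A^{\mathsf T}(Ax_n-b)\|\le LR^2/\omega\le hL^2R,$$

it satisfies (3.8). By Step 6, $\|x_n-\bar x\|\le\frac1{100}$ for some $n$.

For this $n$, consider the solution $z^*=(\omega_n/\omega)(\bar x,\omega)$. Since $\|\bar x\|\le2R$, its $x$-component is within $2R^2/\omega\le\frac1{100}$ of $\bar x$. Hence $\|z_n-z^*\|\le\frac2{100}$, and every later $x_j$ is within $\frac3{100}$ of $\bar x$. By (3.7), $\lim z_n^{(1)}\ge0.77$ if $\Phi$ is true, and $\lim z_n^{(1)}\le0.07$ if $\Phi$ is false.

The products $\sigma_n=\prod_{j<n}(1-\lambda\alpha_j)$ decrease to a number $\sigma>0$ that does not depend on $\Phi$. Fix a rational $\hat\sigma\in[\sigma/2,\sigma]$ once and for all. Projection onto the orthant is positively homogeneous, so the regularized sequence (1.2) started at $z_0/\hat\sigma$ is exactly $(\sigma_n/\hat\sigma)z_n$. As $1\le\sigma/\hat\sigma\le2$, its limit has first coordinate at least $\frac34$ if $\Phi$ is true, and at most $\frac14$ otherwise. □

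**Theorem 3.3** *Fix a rational $\lambda\in(0,1]$ and let $\alpha_n=0$. For an instance with $\|A\|\le1$, let $x_\infty$ be the limit of (1.2) and put $R=\operatorname{dist}(x_0,\Xi)$. Given an integer $k\ge1$, one can compute*

(i) *a point within $2^{-k}$ of $x_\infty$ in space polynomial in $k$ and the input length;*

(ii) *a point within $R/k$ of $x_\infty$ in time polynomial in $k$ and the input length.*

*In particular, the limit problem for the GPA is PSPACE-complete, and it remains so for $C=\mathbb R^m_+$ and $x_0=0$.*

*Proof* By Lemma 2.1, $R^2$ is computable exactly in polynomial time. We may assume $R>0$. Use (2.4) first with $w=x_n$ and then with $w\in\Xi$. This shows that the distance to each solution is nonincreasing and that

$$\|x_{n+1}-x_n\|^2\le2\lambda(f(x_n)-f(x_{n+1})),\qquad f(x_n)-f^*\le\frac{R^2}{2\lambda n}. \tag{3.10}$$

(i) We have $\|x_n-x_\infty\|\le2\operatorname{dist}(x_n,\Xi)\le2\nu R/\sqrt{\lambda n}$. This is at most $2^{-k-1}$ for an $n$ with polynomially many bits. Perform $n$ steps, rounding after each one with error at most $2^{-k-1}/n$. The step map is nonexpansive on $\mathbb R^m$, so the rounding errors at most add up. The iterates stay within $2R+1$ of $x_0$, and only the current point and a counter are stored. Each step takes polynomial time by Lemma 2.1(a).

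(ii) Put $n_0=64k^2$. Let $x(\cdot)$ be the flow from $x_{n_0}$ and $\bar x$ its limit. By (2.3), Lemma 2.4 applies to $\{x_n\}_{n\ge n_0}$ with $h_n=\lambda$ and $\epsilon_n=\frac12\|x_{n+1}-x_n\|^2$. Together with (3.10), it gives

$$\|x_\infty-\bar x\|^2\le3\lambda(f(x_{n_0})-f^*)\le\frac{3R^2}{2n_0}.$$

Now follow the same flow by proximal steps of geometrically growing length:

$$z_0=x_{n_0},\qquad h_j=\lambda(1+1/n_0)^j,\qquad z_{j+1}=\arg\min_{z\in C}\Bigl\{f(z)+\frac{\|z-z_j\|^2}{2h_j}\Bigr\}.$$

The optimality condition for $z_{j+1}$ gives the inequality in the hypothesis of Lemma 2.4 with $\epsilon_j=0$, for all $w\in C$. Put $F_j=f(z_j)-f^*$. Taking $w=P_\Xi x_0$ and summing gives $\sum_jh_jF_{j+1}\le R^2/2$. Since $h_j-h_{j-1}=h_{j-1}/n_0$, Lemma 2.4 and summation by parts yield

$$\|z_J-x(t_J)\|^2\le h_0F_0+\sum_{j\ge1}(h_j-h_{j-1})F_j\le\frac{R^2}{n_0}\quad\text{for every }J.$$

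For some $J=O(n_0\log(\nu n_0/\lambda))$ we have $t_J\ge4\nu^2n_0$. Then (2.2) gives $\|x(t_J)-\bar x\|\le R/\sqrt{n_0}$. Altogether,

$$\|z_J-x_\infty\|\le4R/\sqrt{n_0}=R/(2k).$$

Each of the $n_0+J$ steps solves a convex quadratic program and is a nonexpansive map on $\mathbb R^m$. Rounding after each step, with error at most $R/(2k(n_0+J))$, keeps all bit lengths polynomial and proves (ii).

The last assertion follows from (i) and Theorem 3.1. □

**Remark 3.2** These results relate to earlier work as follows.

(a) In the three-step scheme of [1], take the two nonexpansive mappings and the pseudocontraction to be the identity, and switch off the Tikhonov and viscosity terms. Each iteration then consists of two steps of (A1), so Theorem 3.1 applies. Thus the selection mechanism of [1] matters even in finite dimensions, where convergence needs no regularization.

(b) The convergence statement in Theorem 3.2(i) is of a classical type [2]. The new part is (ii), which covers every summable sequence in $[0,1]$, the summability condition being the one imposed in [1].

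(c) The negative result quoted from [5] is unconditional and concerns a fixed regularizer. Corollary 3.1 allows arbitrary polynomial-time dependence on the instance, under the assumption P ≠ PSPACE.

(d) Geometrically separated weights were used by Fearnley *et al.* [14] to encode piecewise linear circuits in nonconvex quadratic programs. Producing exponentially many oscillations by iterating a zigzag map is a familiar device; see [15]. Here the program is convex and all its solutions are known in advance. The computation is carried by the accumulators along the trajectory and is recorded in the choice of solution.

(e) Theorem 3.1 does not cover momentum, line searches with unrestricted steps, or unbounded proximal parameters.
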